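\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}

\title{From One Inequality to the Convergence of\\ Local Fixed-Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local fixed-point methods approximate a fixed point of an average of operators while communicating only occasionally. Malinovsky, Kovalev, Gasanov, Condat and Richt\'arik proved two main estimates for them: a sublinear rate for firmly nonexpansive operators with a bounded number of local steps, and a linear rate with randomized communication. We derive both from a single inequality, which holds for every communication schedule and is proved by completing one square. The error is measured from a reference point that moves between communications, a device borrowed from the analysis of random reshuffling. The proofs are self-contained and need no additional assumption. They give smaller constants and, in the randomized case, allow a stepsize independent of the communication probability.
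\end{abstract}

\section{Introduction}

In federated learning, many devices train a common model on data that they keep to themselves \citep{mcmahan}. Exchanging a vector with the server typically costs much more than updating it. So, each device performs several \emph{local steps} before the models are averaged. For gradient steps, this strategy has been analyzed by \citet{stich}, \citet{khaled19,khaled20} and \citet{gorbunov}, among others. \citet{source} extended it to general operators, with deterministic or random communication times. Later work on operators includes \citet{wang}, on stochastic variational inequalities, mainly with homogeneous data, and \citet{li}, on conservative operators with uniformly bounded heterogeneity. We stay in the setting of \citet{source}, where the operators need not be gradients and heterogeneity is measured only at the solution.

The usual analysis follows two quantities: the distance from the mean of the local variables to the solution, and the dispersion of these variables around their mean. The estimates for the two are coupled, and the stepsize is taken small enough to absorb the coupling terms. \citet{source} carry out this program once for each of their two algorithms, with six lemmas in total. We are not aware of another proof of their two estimates.

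A different idea appears in the study of random reshuffling. \citet{rr} compare the iterates with \emph{limit points}, obtained by starting at the solution and taking steps with the gradients frozen there. \citet{fedrr} bring these points to federated learning, by viewing averaging as a projection in a product space. These two papers are the closest to ours in method, and we take both devices from them. They use them to obtain linear rates under strong convexity, with epochs of fixed length. Their central step is the three-point identity for Bregman divergences, which involves function values and is therefore unavailable for general operators.

\subsection{Contributions}

Consider $M\geq 1$ nodes, with node $i$ holding an operator $\cT_i:\R^d\to\R^d$. Throughout, $x^\star$ is a fixed point of $\cT=\frac1M\sum_{i=1}^M\cT_i$, assumed to exist, and
\[
\sigma^2=\frac1M\sum_{i=1}^M\|x^\star-\cT_i(x^\star)\|^2 .
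\]
We show that the limit-point argument needs neither functions, nor strong convexity, nor regular epochs. The outcome is one recursion, Lemma~\ref{lem}, in which the dispersion does not appear. From it we obtain, in slightly stronger form, Theorem~2.6 of \citet{source} in Section~\ref{sec:local} and their Theorem~3.2 in Section~\ref{sec:rand}. Their other results, Theorems 2.3, 2.11 and 2.14 on uniform epochs, already have short proofs based on classical fixed-point theory, and we do not revisit them. Complete proofs are in Appendices \ref{app:basic}--\ref{app:rand}; they invoke no result from the papers cited.

\subsection{Mathematical Background}

Both theorems assume that, for some $\rho\geq 0$, every $i$ and every $x,y\in\R^d$,
\begin{equation}\label{eq:firm}
(1+\rho)\|\cT_i(x)-\cT_i(y)\|^2+\big\|\big(x-\cT_i(x)\big)-\big(y-\cT_i(y)\big)\big\|^2\leq\|x-y\|^2 .
\end{equation}
For $\rho=0$, this means that $\cT_i$ is \emph{firmly nonexpansive}. For $\rho>0$, the $\cT_i$ and $\cT$ are moreover contractions, so that $x^\star$ exists and is unique. We set $\mu=\rho/(1+\rho)\in[0,1)$.

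\section{The Fixed-Point Method with Local Steps}\label{sec:local}

Let $\lambda>0$ be a stepsize and let $0=t_0<t_1<\cdots$ be integers, called communication times. All nodes start from the same point $x_i^0=\hat x^0$ and iterate, for $k=0,1,\ldots$,
\begin{equation}\label{eq:alg}
h_i^{k+1}=(1-\lambda)x_i^k+\lambda\cT_i(x_i^k),\qquad
x_i^{k+1}=\begin{cases}
\frac1M\sum_{j=1}^M h_j^{k+1}&\text{if }k+1\in\{t_1,t_2,\ldots\},\\[1mm]
h_i^{k+1}&\text{otherwise.}
\end{cases}
\end{equation}
We write $\hat x^k=\frac1M\sum_{i=1}^M x_i^k$. \emph{Algorithm 1} is the iteration \eqref{eq:alg} with deterministic times, not necessarily equally spaced, subject to the following condition.

\begin{assumption}\label{ass:H}
There is an integer $H\geq1$ such that $t_n-t_{n-1}\leq H$ for all $n\geq 1$.
\end{assumption}

\begin{theorem}[\textbf{Firmly nonexpansive operators}]\label{thm:local}
Suppose that Assumption~\ref{ass:H} holds, that the $\cT_i$ are firmly nonexpansive, and that $0<\lambda\leq\frac{1}{8\max(1,H-1)}$. Then, for every integer $T\geq1$,
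\begin{equation}\label{eq:local}
\frac1T\sum_{k=0}^{T-1}\|\hat x^k-\cT(\hat x^k)\|^2\leq\frac{3\|\hat x^0-x^\star\|^2}{\lambda T}+5\lambda^2(H-1)^2\sigma^2 .
\end{equation}
\end{theorem}

This is Theorem 2.6 of \citet{source}, with $5$ in place of their constant $36$.

\begin{remark}[\textbf{Size of the stepsize}]
A restriction $\lambda=O(1/H)$ is necessary in \eqref{eq:local}. On $\R$, take $M=2$, $\cT_1=\mathrm{Id}$, $\cT_2=0$, $\hat x^0=1$, $t_n=nH$, $T=H$ and $\lambda\leq1$. Then $x^\star=0$, $\sigma=0$, and $\hat x^k\geq\frac12$ for $k<H$. The left-hand side is at least $\frac1{16}$, while the right-hand side is $\frac{3}{\lambda H}$.
\end{remark}

\section{The Fixed-Point Method with Randomized Communication}\label{sec:rand}

\emph{Algorithm 2} is the iteration \eqref{eq:alg} in which each positive integer is a communication time with probability $p\in(0,1]$, independently of the others. Its guarantee also covers the dispersion
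\[
V_k=\frac1M\sum_{i=1}^M\|x_i^k-\hat x^k\|^2 .
\]

\begin{theorem}[\textbf{Linear rate up to a neighborhood}]\label{thm:rand}
Suppose that \eqref{eq:firm} holds with $\rho>0$ and that $0<\lambda\leq1$. Then the iterates of Algorithm 2 satisfy, for every $k\geq0$,
\begin{equation}\label{eq:rand}
\E\Big[\|\hat x^k-x^\star\|^2+\tfrac12V_k\Big]\leq(1-\lambda\mu)^k\|\hat x^0-x^\star\|^2+\frac{4(1-p)\lambda^2\sigma^2}{\mu p^2}.
\end{equation}
\end{theorem}

For small stepsizes, this contains Theorem 3.2 of \citet{source}, which reads as follows.

\begin{corollary}
Suppose in addition that $\lambda<\frac p{15}$. Set $\Psi^k=\|\hat x^k-x^\star\|^2+\frac{5\lambda}{p}V_k$ and $\theta=\min\big(\frac{\lambda\rho}{1+\rho},\frac p5\big)$. Then, for every $k\geq 0$,
\[
\E\Psi^k\leq(1-\theta)^k\Psi^0+\frac{150\lambda^3\sigma^2}{\theta p^2}.
\]
\end{corollary}
\begin{proof}
We have $\frac{5\lambda}{p}<\frac12$, $\theta=\lambda\mu$ and $V_0=0$. So, \eqref{eq:rand} gives the claim, with $4(1-p)$ in place of $150$.
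\end{proof}

\begin{remark}[\textbf{Role of $\boldsymbol{p}$}]
In Theorem~\ref{thm:rand}, neither the admissible stepsizes nor the rate $1-\lambda\mu$ depend on $p$. The probability of communicating affects only the size of the neighborhood.
\end{remark}

\section{Conclusion}

Measured from a moving reference point, the error of a local fixed-point method obeys a recursion that depends on the schedule only through the time elapsed since the last communication. Bounding this time by $H-1$ leads to the theorem on local steps, and bounding its second moment leads to the randomized theorem. The dispersion enters only at the end of each proof, to express the result in terms of the mean iterate, so no coupled estimates have to be solved.

\appendix
\part*{Supplementary material}

\section{Notations and Basic Facts}\label{app:basic}

\subsection{Notations}

Bold letters denote tuples $\bx=(x_1,\ldots,x_M)\in(\R^d)^M$, with the inner product $\langle\bx,\mathbf y\rangle=\frac1M\sum_i\langle x_i,y_i\rangle$. We identify $x\in\R^d$ with the constant tuple $(x,\ldots,x)$, which has the same norm. Averaging, $P\bx=\frac1M\sum_ix_i$, is then the orthogonal projection onto the constant tuples. Define
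\[
G(\bx)=\big(x_i-\cT_i(x_i)\big)_{i=1}^M,\qquad \bs=G(x^\star).
\]
By \eqref{eq:firm}, $G$ is $1$-Lipschitz. Also, $\|\bs\|=\sigma$ and $P\bs=x^\star-\cT(x^\star)=0$.

Let $\tau_k=k-\max\{t_n:t_n\leq k\}$ be the time elapsed since the last communication. Following \citet{rr,fedrr}, we compare $\bx^k$ with the moving point $x^\star-\lambda\tau_k\bs$. That is, we set
\[
\be^k=\bx^k-x^\star+\lambda\tau_k\bs,\qquad \br^k=G(\bx^k)-\bs .
\]
Thus, $\be^0=\hat x^0-x^\star$, and the local step in \eqref{eq:alg} reads $\bh^{k+1}=\bx^k-\lambda(\br^k+\bs)$.

\subsection{The one-step inequality}

\begin{lemma}\label{lem}
Suppose that \eqref{eq:firm} holds with $\rho\geq0$ and that $0<\lambda\leq1$. Then, for any communication times and every $k\geq0$,
\begin{equation}\label{eq:step}
\|\be^{k+1}\|^2\leq(1-\lambda\mu)\|\be^k\|^2-\lambda(1-\lambda)\|\br^k\|^2+\lambda^3\tau_k^2\sigma^2 .
\end{equation}
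\end{lemma}

\begin{proof}
Write $\be=\be^k$ and $\br=\br^k$. We have
\[
\be-\lambda\br=\bh^{k+1}-x^\star+\lambda(\tau_k+1)\bs .
\]
If $k+1$ is not a communication time, this vector is $\be^{k+1}$. Otherwise, its projection by $P$ is $\be^{k+1}$, because $P\bs=0$ and $\tau_{k+1}=0$. In both cases,
\begin{equation}\label{eq:convex}
\|\be^{k+1}\|^2\leq\|\be-\lambda\br\|^2=(1-\lambda)\|\be\|^2+\lambda\|\be-\br\|^2-\lambda(1-\lambda)\|\br\|^2 .
\end{equation}
Let $\bv=\big(\cT_i(x_i^k)-\cT_i(x^\star)\big)_{i=1}^M$, so that $\bx^k-x^\star=\bv+\br$. Averaged over $i$, \eqref{eq:firm} says that $(1+\rho)\|\bv\|^2+\|\br\|^2\leq\|\bv+\br\|^2$; that is, $2\langle\br,\bv\rangle\geq\rho\|\bv\|^2$. Since $\lambda\tau_k\bs=(\be-\br)-\bv$,
\begin{align*}
\lambda^2\tau_k^2\sigma^2&=\|\be-\br\|^2-2\langle\be,\bv\rangle+2\langle\br,\bv\rangle+\|\bv\|^2\\
&\geq\|\be-\br\|^2-2\langle\be,\bv\rangle+(1+\rho)\|\bv\|^2\\
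&\geq\|\be-\br\|^2-\tfrac1{1+\rho}\|\be\|^2,
\end{align*}
by completing the square in $\bv$. Hence, $\|\be-\br\|^2\leq(1-\mu)\|\be\|^2+\lambda^2\tau_k^2\sigma^2$. Inserting this in \eqref{eq:convex} gives \eqref{eq:step}.
\end{proof}

\section{Analysis of Algorithm 1: Proof of Theorem~\ref{thm:local}}\label{app:local}

Set $a=\lambda(H-1)$ and $R=\big(\frac1T\sum_{k=0}^{T-1}\|\br^k\|^2\big)^{1/2}$. We have $\tau_k\leq H-1$, $a\leq\frac18$ and $\lambda\leq\frac18$. Summing \eqref{eq:step} with $\rho=0$ over $k=0,\ldots,T-1$ and dividing by $\lambda T$, we get
\begin{equation}\label{eq:sum}
\frac78R^2\leq\frac{\|\hat x^0-x^\star\|^2}{\lambda T}+a^2\sigma^2 .
\end{equation}
It remains to pass from $\br^k$ to the residual at the mean, which is
\[
\hat x^k-\cT(\hat x^k)=PG(\hat x^k)=P\br^k+P\big(G(\hat x^k)-G(\bx^k)\big).
\]
Its norm is at most $\|\br^k\|+\|\bx^k-\hat x^k\|$. As in \citet{stich}, we use that $\hat x^k=P\bx^k$ is at least as close to $\bx^k$ as the constant tuple $\bx^{k-\tau_k}$. Since $\bx^{k-\tau_k}-\bx^k=\lambda\sum_{j=1}^{\tau_k}(\br^{k-j}+\bs)$, this gives
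\[
\|\hat x^k-\cT(\hat x^k)\|\leq\|\br^k\|+\lambda\sum_{j=1}^{H-1}\|\br^{k-j}\|+a\sigma,
\]
with the convention $\br^\ell=0$ for $\ell<0$. For each $j\geq0$, the sequence $(\|\br^{k-j}\|)_{k=0}^{T-1}$ has root mean square at most $R$. So, by the triangle inequality in $\R^T$,
\[
\frac1T\sum_{k=0}^{T-1}\|\hat x^k-\cT(\hat x^k)\|^2\leq\big((1+a)R+a\sigma\big)^2\leq\frac{81}{32}R^2+2a^2\sigma^2 .
\]
As $\frac{81}{32}\leq3\cdot\frac78$, the bound \eqref{eq:local} follows from \eqref{eq:sum}.\hfill$\square$

\section{Analysis of Algorithm 2: Proof of Theorem~\ref{thm:rand}}\label{app:rand}

The event $\tau_k\geq j$ has probability $(1-p)^j$ if $j\leq k$, and is empty otherwise. Hence,
\[
\E\tau_k^2=\sum_{j=1}^k(2j-1)(1-p)^j\leq2\sum_{j=1}^\infty j(1-p)^j=\frac{2(1-p)}{p^2}.
\]
Set $B=2(1-p)\lambda^2\sigma^2/p^2$. Lemma~\ref{lem} holds for every realization of the communication times, so $\E\|\be^{k+1}\|^2\leq(1-\lambda\mu)\E\|\be^k\|^2+\lambda B$. By induction,
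\[
\E\|\be^k\|^2\leq(1-\lambda\mu)^k\|\hat x^0-x^\star\|^2+B/\mu .
\]
Finally, $\hat x^k-x^\star=P\be^k$ and $\bx^k-\hat x^k=(\be^k-P\be^k)-\lambda\tau_k\bs$. Therefore,
\[
\|\hat x^k-x^\star\|^2+\tfrac12V_k\leq\|P\be^k\|^2+\|\be^k-P\be^k\|^2+\lambda^2\tau_k^2\sigma^2=\|\be^k\|^2+\lambda^2\tau_k^2\sigma^2 .
\]
Taking expectations and using $B/\mu+B\leq2B/\mu$, we obtain \eqref{eq:rand}.\hfill$\square$

\end{document}
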